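# The Price of the Optimal Statistical Constant for Unconstrained Strongly Monotone Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained variational inequalities whose operator is the gradient of an $L$-smooth, $\mu$-strongly convex function plus an $M$-Lipschitz monotone map, observed with noise variance at most $\sigma^2$. For mean squared error $\varepsilon^2$, known accelerated methods pay a statistical cost that is a constant multiple of $N_\varepsilon=\sigma^2/(\mu\varepsilon)^2$ queries. We show that the number of adaptive rounds needed to succeed with $(1+\delta)N_\varepsilon$ queries is

$$\Theta\left(\Big(\sqrt{\tfrac L\mu}+\tfrac M\mu\Big)\log\frac R\varepsilon+\sqrt{\frac{L}{\mu\delta}}+\frac{M}{\mu\delta}\right)$$

for randomized algorithms, in the worst case over dimension and noise. Here $R\ge\varepsilon/\sqrt\delta$ bounds the initial distance and $\mu/L\le\delta\le1/4$. We assume that $L/\mu$ and $M/\mu$ exceed a numerical constant, and that $\delta N_\varepsilon$ is at least a constant times the displayed quantity. With unlimited rounds, the optimal number of queries is $N_\varepsilon+\Theta(\frac M\mu\log\frac1\varepsilon)$ as $\varepsilon\to0$. Bilinear coupling is strictly cheaper in both senses.

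## 1 Introduction

An unconstrained variational inequality (VI) with separable structure asks for the point $z^*\in\mathbb R^d$ at which

$$\mathcal W(z^*)=0,\qquad \mathcal W=\nabla\mathcal F+\mathcal H. \tag{1}$$

The function $\mathcal F$ is $L$-smooth and $\mu$-strongly convex, the operator $\mathcal H$ is monotone and $M$-Lipschitz, and each is accessed through an unbiased oracle. Write

$$\kappa=\sqrt{L/\mu}+M/\mu,\qquad N_\varepsilon=\sigma^2/(\mu\varepsilon)^2 .$$

The accelerated gradient-extragradient (AG-EG) method of Yuan et al. [2023] solves (1) with $\mathcal O(\kappa\log(1/\varepsilon)+N_\varepsilon)$ queries. Both terms have the optimal order.

Their analysis also contains a trade-off. It weights the two noise variances by $\frac1{1-r}$ and $2+\frac1\beta$, where $r$ and $\beta$ are free parameters. In exchange, it replaces $L$ by $L/r$ and $M$ by $M\sqrt{(1+\beta)/r}$ [Yuan et al., 2023, Theorem 2.5 and Remark 2.7]. Taking $r=1/\beta=\delta$ brings the weights within a factor $1+\mathcal O(\delta)$ of their infima, but lengthens an epoch to order

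$$\sqrt{L/(\mu\delta)}+M/(\mu\delta). \tag{2}$$

The parameters enter through Young's inequality, so (2) could be an artifact of the proof. We show that it belongs to the problem: it is the number of minibatch rounds that any method must spend to come within a factor $1+\delta$ of the best statistical constant.

The known lower bounds for (1) cannot detect this. They use one instance for the optimization term and another for the statistical term. We construct instances on which the two costs add, with no loss in the statistical constant.

### 1.1 Main Contributions

All bounds concern mean squared error, in the worst case over dimension and over noise of total variance at most $\sigma^2$. The lower bounds assume that the relevant condition number exceeds a numerical constant and that $\varepsilon\le R/2$, where $R$ bounds the initial distance.

(1) **Lower bounds with the exact leading constant.** Let $N_0=(1-\varepsilon^2/R^2)N_\varepsilon$. A $K$-round method needs $N_0(1+\Omega(\frac{M}{\mu K}))$ queries for every $K$. It also needs $N_0(1+\Omega(\frac L{\mu K^2}))$ queries when $K$ is at most a small multiple of $L/\mu$ [§2.2, Theorem 2.3].

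(2) **A matching algorithm.** A minibatch optimistic method attains the statistical constant $1+\mathcal O(\frac L{\mu K^2}+\frac M{\mu K})$ after a warm start [§2.3, Theorem 2.4]. This determines the round complexity in the range stated in the abstract [§3.1, Corollary 3.1].

(3) **The second-order term.** With unlimited rounds, the optimal query count exceeds $N_\varepsilon$ by $\Theta(\frac M\mu\log\frac1\varepsilon)$ as $\varepsilon\to0$ [§3.1, Corollary 3.2]. For bilinear coupling the excess is bounded above, and $M/(\mu\delta)$ in (2) improves to $M/(\mu\sqrt\delta)$ [§3.2].

**Organization.** Section 2 gives the model, the lower bounds and the algorithm. Section 3 derives the consequences, and Section 4 concludes. Related work and proofs appear in the appendices.

**Notation.** Norms are Euclidean and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive numerical constants that may change between occurrences. The symbols $\lesssim,\mathcal O,\Omega,\Theta$ hide only numerical constants.

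## 2 The Trade-off Between Rounds and Queries

### 2.1 Setting and Assumptions

The parameters $L\ge\mu>0$, $M\ge0$ and $R,\sigma>0$ are known to the algorithm.

**Assumption 2.1 (Problem class)** *The function $\mathcal F$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$. The operator $\mathcal H$ is monotone and $M$-Lipschitz on $\mathbb R^d$. The solution satisfies $\|z^*\|\le R$.*

**Assumption 2.2 (Oracle)** *A query is a pair $(y,w)$. Its answer is $(\tilde{\mathcal G}(y;\xi),\tilde{\mathcal H}(w;\zeta))$, where $\xi$ and $\zeta$ are fresh independent samples from fixed distributions. The entries have means $\nabla\mathcal F(y)$ and $\mathcal H(w)$. At every point their variances are at most $\sigma_{\rm Str}^2$ and $\sigma_{\rm Bil}^2$, where $\sigma_{\rm Str}^2+\sigma_{\rm Bil}^2\le\sigma^2$.*

These are the structural and moment conditions of Yuan et al. [2023], with $\sigma^2$ now bounding the unweighted sum of the variances. No regularity is required of the sample maps.

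A **$(K,N)$-algorithm** is a randomized procedure that makes at most $N$ queries in at most $K$ rounds and outputs a point $\hat z$. The queries in a round may differ. They and their number may depend arbitrarily on earlier rounds. The algorithm is **$\varepsilon$-accurate** if $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ on every instance in every dimension.

### 2.2 Lower Bounds

**Theorem 2.3 (Lower bounds)** *Let $0<\varepsilon\le R/2$ and $N_0=\frac{\sigma^2}{\mu^2}(\varepsilon^{-2}-R^{-2})$. Under Assumptions 2.1 and 2.2, every $\varepsilon$-accurate $(K,N)$-algorithm satisfies the following.*

*(a) If $M\ge C\mu$, then*

$$K\ge c\frac M\mu\log\frac R\varepsilon,\qquad N\ge N_0\Big(1+\frac{cM}{\mu K}\Big),\qquad N\ge N_0+c\frac M\mu\log\frac R\varepsilon .$$

*(b) If $L\ge C\mu$, then $K\ge c\sqrt{L/\mu}\,\log(R/\varepsilon)$. If also $K\le cL/\mu$, then*

$$N\ge N_0\Big(1+\frac{cL}{\mu K^2}\Big).$$

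The proof is in §B.2 and §B.3. The instances for (a) have $\mathcal F=\frac\mu2\|\cdot\|^2$ and $\sigma_{\rm Str}=0$. Those for (b) have $\mathcal H=0$ and $\sigma_{\rm Bil}=0$.

Informally, the solution is a sum of many hidden orthogonal vectors arranged in a queue. The operator exposes only the first $\gamma$-fraction of those not yet found, and the noise reveals each exposed vector with a small probability. If no vector were ever revealed twice, progress would essentially match that of a sample mean. But the queue cannot advance within a round, so a large batch reveals some vectors repeatedly. This wastes a fraction of order $1/(\gamma K)$ of the queries.

A monotone operator can implement such a queue with $\gamma$ of order $\mu/M$ and no loss. Our smooth convex version loses a fraction of order $\mu/(\gamma^2L)$. Optimizing $\gamma$ gives the two exponents.

### 2.3 A Matching Algorithm

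Let $\mathrm{Est}(y,w,b)$ make $\lceil b\rceil$ queries at $(y,w)$ in one round. It returns the average of $(\tilde{\mathcal G}+\tilde{\mathcal H})/\mu-y$ over these queries.

---

**Algorithm 1** Minibatch optimistic averaging, one epoch

**Require:** initial point $z_0$, initial weight $s_0>0$, weights $b_1,\dots,b_T>0$.

Set $y_0=w_0=z_0$, $A_0=\mu s_0^2/L$ and $\hat g_0=\mathrm{Est}(y_0,w_0,b_1)$. For $t=1,\dots,T$:

1. $s_t=s_{t-1}+b_t$ and $A_t=A_{t-1}+b_ts_t$
2. $w_t=(s_{t-1}z_{t-1}-b_t\hat g_{t-1})/s_t$
3. $y_t=(A_{t-1}y_{t-1}+b_ts_tw_t)/A_t$
4. $\hat g_t=\mathrm{Est}(y_t,w_t,b_t)$
5. $z_t=(s_{t-1}z_{t-1}-b_t\hat g_t)/s_t$

**Output:** $z_T$.

---

When $\nabla\mathcal F(z)=\mu(z-z^*)$ and $\mathcal H=0$, each $-\hat g_t$ is an unbiased estimate of $z^*$ and Line 5 computes a running mean. This is the source of the constant one.

Let $M_{\rm sym}\in[0,M]$ be a known constant with

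$$\langle\mathcal H(z)-\mathcal H(z'),z-z'\rangle\le M_{\rm sym}\|z-z'\|^2\quad\text{for all }z,z'.$$

The choice $M_{\rm sym}=M$ is always valid.

**Theorem 2.4 (Convergence, one epoch)** *Let Assumptions 2.1 and 2.2 hold. Set $\tau=\lceil C_*\kappa\rceil$ for a large numerical constant $C_*$, and write $Z_t=\mathbb E\|z_t-z^*\|^2$.*

*(a) (Growing batches.) Take $b_t=bt^2$ and $s_0=b\tau^3$ for some $b>0$, and let $B=\sum_{t=1}^Tb_t$. Then*

$$Z_T\le36\Big(\frac\tau T\Big)^6Z_0+\frac{\sigma^2}{\mu^2B}\Big(1+C\frac{\kappa^2}{T^2}+C\frac{M_{\rm sym}}{\mu T}\Big).$$

*The epoch takes $T+1$ rounds and at most $(1+3/T^3)B+T+1$ queries.*

*(b) (One query per round.) Take $b_t=\min(t/\tau,1)$ and $s_0=\tau$. Then*

$$Z_T\le\frac{4\tau^2}{T^2}Z_0+\frac{\sigma^2}{\mu^2T^2}\Big(T+C\tau+C\frac{M_{\rm sym}}\mu\log\big(1+\tfrac T\tau\big)\Big).$$

The proof is in §B.4. Scheduled restarting, as in AG-EG, gives the following result, proved in §B.5.

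**Corollary 2.5 (Complexity with restarting)** *Let Assumptions 2.1 and 2.2 hold and let $\varepsilon\le R/2$.*

*(a) For every $\delta\in(0,1]$, mean squared error $\varepsilon^2$ is attained with*

$$K\lesssim\kappa\log\frac R\varepsilon+\frac\kappa{\sqrt\delta}+\frac{M_{\rm sym}}{\mu\delta},\qquad N\le(1+\delta)N_\varepsilon+K .$$

*(b) It is also attained with*

$$N\le N_\varepsilon+C\frac{M_{\rm sym}}\mu\log\Big(1+\frac{N_\varepsilon}\kappa\Big)+C\kappa\log\Big(2+\frac{\kappa\mu^2R^2}{\sigma^2}\Big).$$

## 3 Implications for Specific Instances

### 3.1 General Monotone Coupling

**Corollary 3.1 (Round complexity)** *Let*

$$\bar K=\kappa\log\frac R\varepsilon+\sqrt{\frac L{\mu\delta}}+\frac M{\mu\delta}.$$

*Suppose that $L,M\ge C\mu$, $\mu/L\le\delta\le1/4$, $R^2\ge\varepsilon^2/\delta$ and $\delta N_\varepsilon\ge C\bar K$. Then the least $K$ for which an $\varepsilon$-accurate $(K,(1+\delta)N_\varepsilon)$-algorithm exists is $\Theta(\bar K)$.*

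*Proof.* For the upper bound, apply Corollary 2.5(a) with $\delta/2$.

For the lower bound, note that $N/N_0\le\frac{1+\delta}{1-\delta}\le1+3\delta$. Theorem 2.3 gives the logarithmic term and $K\gtrsim M/(\mu\delta)$. If $K\le cL/\mu$, it also gives $K\gtrsim\sqrt{L/(\mu\delta)}$. If $K>cL/\mu$, that bound follows from $\delta\ge\mu/L$. ∎

Next let $N^*(\varepsilon)$ be the least query budget of an $\varepsilon$-accurate algorithm with unlimited rounds. Theorem 2.3(a) and Corollary 2.5(b) give the following.

**Corollary 3.2 (Second-order query complexity)** *Fix $\mu,L,R,\sigma$ and $M\ge C\mu$. For all sufficiently small $\varepsilon$,*

$$c\frac M\mu\log\frac1\varepsilon\;\le\;N^*(\varepsilon)-\frac{\sigma^2}{\mu^2\varepsilon^2}\;\le\;C\frac M\mu\log\frac1\varepsilon .$$

The two optimization terms of AG-EG therefore behave differently once noise dominates. The cost attached to $\sqrt{L/\mu}$ stops growing. The cost attached to $M/\mu$ keeps growing like $\log(1/\varepsilon)$, on top of the full statistical cost.

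### 3.2 Bilinearly Coupled Saddle-Point Problems

Consider $\min_x\max_yF(x)+x^\top\mathbf By-G(y)$, where $F$ and $G$ are $L$-smooth and $\mu$-strongly convex and $\|\mathbf B\|\le M$. The coupling operator is skew-symmetric, so $M_{\rm sym}=0$ in Corollary 2.5.

**Corollary 3.3 (Bilinear coupling)** *On this subclass, for $\varepsilon\le R/2$ and $\delta\in(0,1]$, mean squared error $\varepsilon^2$ is attained with $K\lesssim\kappa\log(R/\varepsilon)+\kappa/\sqrt\delta$ rounds and $(1+\delta)N_\varepsilon+K$ queries. It is also attained with $N_\varepsilon+C\kappa\log(2+\kappa\mu^2R^2/\sigma^2)$ queries.*

Bilinear and general monotone coupling have the same complexity up to constant factors. Corollaries 3.1–3.3 separate them once the statistical constant is fixed.

## 4 Conclusions

In the range of Corollary 3.1, every algorithm that approaches the optimal statistical constant must pay the trade-off (2). Several questions remain. Our upper bounds are for unconstrained problems. Our lower bounds use high dimension, non-Gaussian noise and the worst split of the variance between the two oracles. We have not shown that the term $M/(\mu\sqrt\delta)$ in Corollary 3.3 is necessary.

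## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
- S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
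- C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. arXiv:2008.12690, 2020.
- C. J. Li, A. Yuan, G. Gidel, Q. Gu, M. Jordan. Nesterov meets optimism: rate-optimal separable minimax optimization. *ICML*, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. *NeurIPS*, 2021.
- H. Yuan, C. J. Li, G. Gidel, M. Jordan, Q. Gu, S. Du. Optimal extragradient-based algorithms for stochastic variational inequalities with separable structure. *NeurIPS*, 2023.
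- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Related Work

**Rates up to constant factors.** Accelerated methods for stochastic separable problems were developed by Chen et al. [2017], Yuan et al. [2023] and Li et al. [2023]. The deterministic lower bounds go back to Nemirovski and Yudin [1983] and Zhang et al. [2022]. The two logarithmic bounds on $K$ in Theorem 2.3 are versions of those bounds in our model; the bounds on $N$ are the new part. Woodworth and Srebro [2021] study optimal minibatching up to constant factors. For residual criteria without strong monotonicity, Foster et al. [2019] and Lee and Kim [2026] show that the variance term can require a logarithmic factor.

**Sharp statistical constants.** Polyak and Juditsky [1992], Duchi and Ruan [2021] and Li et al. [2020] study instance-dependent efficiency under additional local regularity. Our benchmark is the worst-case quantity $N_\varepsilon$, whose constant is classically forced by Gaussian mean estimation as $R\to\infty$. We know of no earlier lower bound on the extra rounds needed to approach it.

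**Techniques.** Hiding a direction with unbiased Bernoulli noise is the probabilistic zero-chain idea of Arjevani et al. [2023]. Random rotations and the neutralization of distant queries follow Woodworth and Srebro [2016] and Carmon et al. [2020]. Our convex instance is a smoothed maximum of linear forms, in the tradition of Nemirovski and Yudin [1983]. The queues and their analysis are the new ingredients. Algorithm 1 combines the optimistic step of Popov [1980] with gradient queries at a running average [Cutkosky, 2019, Joulani et al., 2020]. It is a close relative of the method of Li et al. [2023].

## B Proofs of Main Results

Dividing the operator by $\mu$, we assume $\mu=1$ throughout.

### B.1 Auxiliary Lemmas

Let $0<\gamma\le1/4$ and $\lambda,\ell\ge1$. Call $Q:\mathbb R^n\to\mathbb R^n$ a **$(\gamma,\lambda,\ell)$-queue** if it is monotone and $\ell$-Lipschitz, $Q(0)=0$, and the following holds. Whenever $x$ has exactly $h$ coordinates equal to $1$ and $x_k=1$,

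$$0\le1+Q_k(x)\le\lambda/\gamma,\qquad\text{and}\qquad1+Q_k(x)=0\ \text{ if }k\le(1-\gamma)h. \tag{3}$$

**Lemma B.1** *For all $n$ and $\gamma\in(0,1/4]$ there is a $(\gamma,1,4/\gamma)$-queue.*

**Lemma B.2** *For all $n$, $\gamma\in(0,1/4]$ and $\vartheta\in(0,1]$ there is a $(\gamma,1+\vartheta,12/(\vartheta\gamma^2))$-queue that is the gradient of a convex function.*

These are proved in §C.1 and §C.2. The next statement turns a queue into a lower bound.

**Proposition B.3** *There is a numerical constant $C_0$ with the following property. Suppose that $(\gamma,\lambda,\ell)$-queues exist for all $n$. Suppose also that $C_0\ell\le M$, or that the queues are convex gradients and $C_0\ell\le L$.*

*If an $\varepsilon$-accurate $(K,N)$-algorithm exists, then there are integers $m_1,\dots,m_K\ge0$ with sum at most $N$, and numbers $q_1,\dots,q_K\in[0,1)$, such that*

$$E_0=R^2,\qquad E_t=(1-\gamma q_t)E_{t-1},\qquad\log\frac1{1-q_t}\le\frac{\lambda^2m_tE_{t-1}}{\gamma\sigma^2},\qquad E_K\le\varepsilon^2 . \tag{4}$$

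### B.2 Proof of Proposition B.3

Fix the algorithm and all parameters, and let $n\to\infty$ with $d=n^5$. Every $o(\cdot)$ term below has a deterministic bound that is uniform over the algorithm's choices.

**Step 1. The instance.** Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put

$$\rho=R/\sqrt n,\qquad z^*=\rho U\mathbf1,\qquad x(w)=\mathbf1-U^\top w/\rho,\qquad P(w)=-\rho U\big(\mathbf1+Q(x(w))\big).$$

Then $\|z^*\|=R$ and $P(z^*)=-z^*$, and $P$ is monotone and $\ell$-Lipschitz. In the gradient case, write $Q=\nabla f$ with $f(0)=0$. Then $P=\nabla\varphi$, where $\varphi(w)=\rho^2(\langle\mathbf1,x(w)\rangle+f(x(w)))$.

We now make distant queries uninformative. Choose a smooth radial function $\chi$ with values in $[0,1]$ that equals $1$ for $\|w\|\le2R$ and $0$ for $\|w\|\ge3R$. We may take $\|\nabla\chi\|\lesssim1/R$ and $\|\nabla^2\chi\|\lesssim1/R^2$.

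On the ball of radius $3R$ we have $\|P\|\le5\ell R$ and $|\varphi|\le20\ell R^2$. Hence $\chi P$ and $\nabla(\chi\varphi)$ are $C_1\ell$-Lipschitz for a numerical constant $C_1$. Let $\Pi$ be the projection onto the ball of radius $R$, and define

$$\bar P=\chi P+2C_1\ell(\mathrm{id}-\Pi),$$

with $\nabla(\chi\varphi)$ in place of $\chi P$ in the gradient case.

The map $\mathrm{id}-\Pi$ is a $1$-Lipschitz convex gradient. Its Jacobian is at least $\frac12I$ where $\|w\|\ge2R$. So the Jacobian of $\bar P$ has positive semidefinite symmetric part almost everywhere. Thus $\bar P$ is monotone and $3C_1\ell$-Lipschitz, and $\bar P(z^*)=-z^*$.

Take $(\nabla\mathcal F,\mathcal H)=(\mathrm{id},\bar P)$, or $(\mathrm{id}+\bar P,0)$ in the gradient case. Assumption 2.1 holds with $C_0=1+3C_1$. Only $\bar P$ will be noisy, so we identify a query with the point $w$ at which $\bar P$ is evaluated.

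**Step 2. The oracle.** We can write $\bar P(w)=\Phi(w,x(w))$, where

$$\Phi(w,x)=-\chi(w)\rho\sum_k(1+Q_k(x))u_k+r(w,x)$$

and the function $r$ does not depend on $U$. If $\|w\|\ge3R$, the oracle returns $\bar P(w)$, which is independent of $U$.

Otherwise, set

$$I=\{k:|x_k(w)-1|\le1/n\},\qquad I^+=\{k\in I:k>(1-\gamma)|I|\}.$$

Let $\bar x$ be $x(w)$ with its coordinates in $I$ replaced by $1$. Since $\rho\|\bar x-x(w)\|\le R/n$, the remainder $D=\bar P(w)-\Phi(w,\bar x)$ satisfies $\|D\|\le C_2\ell R/n$ for a numerical constant $C_2$.

Let $\bar\sigma^2=\sigma^2-(C_2\ell R)^2/n$, which is positive for large $n$. Define $p$ by

$$\frac p{1-p}=\frac{\rho^2\lambda^2|I^+|}{\gamma^2\bar\sigma^2}. \tag{5}$$

A sample consists of $n+1$ independent uniform variables. Use them to form independent coins $\omega_k\sim\mathrm{Bernoulli}(p)$ for $k\ge1$ and $\omega_0\sim\mathrm{Bernoulli}(1/n)$. The oracle returns

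$$\Phi(w,\bar x)-\chi(w)\rho\sum_{k\in I^+}\Big(\frac{\omega_k}p-1\Big)(1+Q_k(\bar x))u_k+n\omega_0D . \tag{6}$$

This is unbiased. By (3) and (5), its variance is at most $\bar\sigma^2+n\|D\|^2\le\sigma^2$. So Assumption 2.2 holds.

**Step 3. Hidden directions.** Consider an idealized run that maintains a hidden set $S$, initially $\{1,\dots,n\}$. It uses (6) with $\omega_0=0$ and with $x_k(w)$ replaced by $1$ for $k\in S$. In particular $I\supseteq S$. After each round, it removes from $S$ every $k$ for which some query had $k\in I^+$ and $\omega_k=1$.

By (3), the answers do not involve any $u_k$ that remains hidden. Condition on the algorithm's seed, the past coins and the removed vectors. The hidden vectors then form a uniform frame in the orthogonal complement of the removed ones.

For a query with $\|w\|<3R$ and $k\in S$, this gives $\mathbb E\langle u_k,w\rangle^2\le9R^2/(d-n)$. By Markov's inequality,

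$$\mathbb P\big(|\langle u_k,w\rangle|>\rho/n\big)\le9n^3/(d-n).$$

The same bound holds for $\Pi\hat z$, which is at least as close to $z^*$ as $\hat z$.

Take a union bound over $k$, the queries and the output, and include the events $\omega_0=1$. With probability $1-o(1)$, the real and idealized runs coincide and the final hidden set satisfies

$$\|\hat z-z^*\|^2\ge(1-1/n)^2\rho^2|S|. \tag{7}$$

It remains to track $|S|$ in the idealized run.

**Step 4. What one query can reveal.** At the start of a round, let $h=|S|$. For $h\le y\le n$, define

$$a(y)=\#\{k\in S:k>(1-\gamma)y\}.$$

The round removes only indices above $(1-\gamma)h$. Hence $S$ always contains all indices up to $(1-\gamma)h$. It follows that $a(h)=\gamma h+\mathcal O(1)$, and that $h\ge(1-\gamma)^Kn-K$ throughout the run. We will maintain the invariant

$$a(y)\le\gamma y\,(h/y)^{1/\gamma}+o(n)\qquad(h\le y\le n), \tag{8}$$

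which holds initially.

A query with $|I|=y$ exposes $a(y)$ hidden indices. It may enlarge $p$ by placing known indices in $I$, but $|I^+|\le a(y)+y-h$. Write $y=(1+v)h$ and $u=(1+v)^{1-1/\gamma}$, so that $a(y)\le\gamma hu+o(n)$. Since $1/\gamma-1\ge3$,

$$\frac1u-u\ge\Big(1+\big(\tfrac1\gamma-1\big)v+v^2\Big)-(1-v+v^2)=\frac v\gamma .$$

Therefore

$$a(y)\,|I^+|\le\gamma^2h^2u\,(u+v/\gamma)+o(n^2)\le\gamma^2h^2+o(n^2).$$

Assign each exposed hidden index the hazard $-\log(1-p)\le p/(1-p)$. By (5), the total hazard assigned by one query is at most

$$\lambda^2\rho^2h^2/\sigma^2+o(n). \tag{9}$$

**Step 5. What one round can reveal.** Condition on the past and on the $m$ queries of the round. Let $\theta_k$ be the total hazard assigned to $k\in S$. The indices are removed independently, with probabilities $1-e^{-\theta_k}$. Each query exposes an upper segment of $S$, so $\theta_k$ is nondecreasing in $k$.

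Let $q$ be the mean removal probability over the $a(h)$ hidden indices above $(1-\gamma)h$. By (9) and Jensen's inequality,

$$q\le1-\exp\Big(-\frac{\lambda^2m\rho^2h}{\gamma\sigma^2}\Big)+o(1). \tag{10}$$

Every nonempty upper segment of these indices has mean removal probability at least $q$. Apply Hoeffding's inequality with deviation $n^{2/3}$ to the at most $n$ such segments. With probability $1-o(1)$, the quantities after the round satisfy

$$h^+=(1-\gamma q)h+o(n),\qquad a^+(y)\le(1-q)a(y)+o(n)\quad(y\ge h). \tag{11}$$

Bernoulli's inequality gives $1-q\le(1-\gamma q)^{1/\gamma}$, so (8) persists for $y\ge h$. For $h^+\le y\le h$, all indices up to $(1-\gamma)y$ are still hidden. Bernoulli's inequality again gives

$$a^+(y)=h^+-(1-\gamma)y+\mathcal O(1)\le\gamma y(h^+/y)^{1/\gamma}+\mathcal O(1).$$

Thus (8) holds at the start of the next round.

**Step 6. The limit.** With probability $1-o(1)$, relation (7) holds and (10)–(11) hold in all $K$ rounds. The mean squared error, averaged over $U$, is at most $\varepsilon^2$. So some such outcome ends with $\rho^2|S|\le\varepsilon^2+o(1)$.

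Choose one such outcome for each large $n$. Pass to a subsequence on which the round sizes $m_t$ are constant and the values of $q$ and $\rho^2h$ converge in every round. The limits satisfy (4). ∎

### B.3 Proof of Theorem 2.3

**Step 1. Consequences of (4).** Put $J_t=1/E_t$ and $\Delta_t=J_t-J_{t-1}=\gamma q_tJ_t$. Using $-\log(1-q)\ge q+q^2/2$ and $\gamma\le1/4$, we get

$$\frac{\lambda^2m_t}{\sigma^2}\ge\Delta_t(1-\gamma q_t)\Big(1+\frac{q_t}2\Big)\ge\Delta_t\Big(1+\frac{q_t}8\Big). \tag{12}$$

We have $J_K\ge\varepsilon^{-2}\ge4J_0$. By the Cauchy–Schwarz inequality,

$$\sum_t\Delta_tq_t=\sum_t\frac{\Delta_t^2}{\gamma J_t}\ge\frac{(J_K-J_0)^2}{\gamma KJ_K}\ge\frac{3(J_K-J_0)}{4\gamma K}.$$

Summing (12) therefore gives

$$\lambda^2N\ge N_0\Big(1+\frac3{32\gamma K}\Big). \tag{13}$$

Also $\log(J_t/J_{t-1})\le\frac43\gamma q_t$, so

$$K\ge\sum_tq_t\ge\frac3{2\gamma}\log\frac R\varepsilon\ge\frac1\gamma . \tag{14}$$

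**Step 2. Part (a).** Use Lemma B.1 with $\gamma=4C_0/M$ and $\lambda=1$. The first two claims are (14) and (13).

For the third, note that $q_t>0$ forces $m_t\ge1$. So (12) yields

$$\sigma^2\Delta_t\le m_t(1-q_t/9)\le m_t-q_t/9 .$$

Summing and using (14) gives $N\ge N_0+\frac1{6\gamma}\log(R/\varepsilon)$.

**Step 3. Part (b).** First use Lemma B.2 with $\vartheta=1$ and $\gamma^2=12C_0/L$. Then (14) gives the bound on $K$, and in particular $K^2\ge L/(12C_0)$.

Now suppose $K\le L/(4800C_0)$. Use Lemma B.2 again, with

$$\gamma=\frac{1200C_0K}L\le\frac14,\qquad\vartheta=\frac1{100\gamma K}=\frac L{120000\,C_0K^2}\le1 .$$

Then $C_0\ell=L$, and (13) gives $N/N_0\ge(1+9\vartheta)/(1+\vartheta)^2\ge1+\vartheta$. ∎

### B.4 Proof of Theorem 2.4

The algorithm commutes with translations, and is unchanged if a constant vector is moved between the two oracles. We may therefore assume $z^*=0$ and $\nabla\mathcal F(0)=\mathcal H(0)=0$. Let $f=\mathcal F-\mathcal F(0)-\frac12\|\cdot\|^2$. This function is convex, nonnegative and $L$-smooth.

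Write $\hat g_t=g_t+e_t$, where $g_t=\nabla f(y_t)+\mathcal H(w_t)$. The noise $e_t$ is conditionally centered and $\mathbb E\|e_t\|^2\le\sigma^2/b_t$, with $b_0=b_1$. Define

$$X_t=s_t^2Z_t,\qquad\eta_t=b_t/s_{t-1},\qquad\phi_t=Lb_t^2/A_{t-1}.$$

**Step 1. Properties of the schedules.** Both schedules satisfy

$$b_{t-1}\le b_t\le4b_{t-1},\qquad s_0\ge\tau^2b_t/t\ \ (t\le\tau),\qquad s_{t-1}-s_0\gtrsim tb_t\ \ (t\ge2).$$

Hence $s_{t-1}\gtrsim b_t(\tau+t)^2/t$ for all $t\ge1$. Since $b_js_j\ge\frac12(s_j^2-s_{j-1}^2)$, for $t\ge2$ we obtain

$$A_{t-1}\ge\tfrac12s_{t-1}(s_{t-1}-s_0)\gtrsim b_t^2(\tau+t)^2.$$

Moreover, $A_0\ge b_1^2\tau^4/L\ge b_1^2\tau^2$. Thus

$$\eta_t\lesssim\frac1{\tau+t},\qquad\phi_t\lesssim\frac L{(\tau+t)^2}, \tag{15}$$

with constants independent of $C_*\ge1$. Choose $C_*$ so that $\phi_t\le\frac14$, $M\eta_t\le\frac15$ and $\sum_t\eta_t^2\le1$.

**Step 2. An identity.** The updates give $s_tz_t=s_{t-1}z_{t-1}-b_t\hat g_t$ and $s_{t-1}z_{t-1}=s_tw_t+b_t\hat g_{t-1}$. Let

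$$D_t^F=\nabla f(y_t)-\nabla f(y_{t-1}),\qquad D_t^H=\mathcal H(w_t)-\mathcal H(w_{t-1}),\qquad D_t=D_t^F+D_t^H .$$

Expand the square and use $\mathbb E\langle g_{t-1},e_{t-1}\rangle=0$:

$$X_t-X_{t-1}=-2b_ts_t\mathbb E\langle g_t,w_t\rangle+b_t^2\,\mathbb E\big[\|e_t\|^2-\|g_{t-1}\|^2+\|D_t\|^2-2\langle D_t,e_{t-1}\rangle\big]. \tag{16}$$

We use $\|D_t\|^2\le2\|D_t^F\|^2+2\|D_t^H\|^2$ and treat the two parts separately.

**Step 3. The gradient terms.** Monotonicity gives $\langle\mathcal H(w_t),w_t\rangle\ge0$. Line 3 gives $b_ts_tw_t=b_ts_ty_t+A_{t-1}(y_t-y_{t-1})$. By convexity and smoothness of $f$,

$$b_ts_t\langle g_t,w_t\rangle\ge A_tf(y_t)-A_{t-1}f(y_{t-1})+\frac{A_{t-1}}{2L}\|D_t^F\|^2 .$$

The terms involving $D_t^F$ therefore contribute at most $b_t^2$ times the expectation of

$$(2-1/\phi_t)\|D_t^F\|^2-2\langle D_t^F,e_{t-1}\rangle\le2\phi_t\|e_{t-1}\|^2 .$$

**Step 4. The operator terms.** Write $w_t=w_t'-c_te_{t-1}$, where $c_1=b_1/s_1$ and $c_t=(b_{t-1}+b_t)/s_t$ for $t\ge2$. Then $c_t\le2\eta_t$. Both $w_t'$ and $w_{t-1}$ are determined before $e_{t-1}$ is drawn. Hence

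$$-2\mathbb E\langle D_t^H,e_{t-1}\rangle=\frac2{c_t}\mathbb E\langle\mathcal H(w_t)-\mathcal H(w_t'),w_t-w_t'\rangle\le4M_{\rm sym}\eta_t\mathbb E\|e_{t-1}\|^2 .$$

Next,

$$w_t-w_{t-1}=-\frac{b_t}{s_t}(z_{t-1}+\hat g_{t-1})-\frac{b_{t-1}}{s_{t-1}}(\hat g_{t-1}-\hat g_{t-2}),$$

where the second term is absent for $t=1$. With $\hat g_{-1}=0$, it follows that

$$2b_t^2\mathbb E\|D_t^H\|^2\le8M^2\eta_t^2\big(\eta_t^2X_{t-1}+2b_t^2\mathbb E\|\hat g_{t-1}\|^2+b_{t-1}^2\mathbb E\|\hat g_{t-2}\|^2\big).$$

**Step 5. Summation.** Sum (16) over $t\le j$, using $\mathbb E\|\hat g_t\|^2=\mathbb E\|g_t\|^2+\mathbb E\|e_t\|^2$. Each $b_t^2\mathbb E\|g_{t-1}\|^2$ has total coefficient at most $-1+\frac{24}{25}$ and can be dropped. Also $b_t^2\mathbb E\|e_{t-1}\|^2\le4\sigma^2b_t$ and $2A_0\mathbb Ef(z_0)\le X_0$.

With $\psi_t=\phi_t+M^2\eta_t^2+M_{\rm sym}\eta_t\le1$, we obtain

$$X_j\le2X_0+\sigma^2\sum_{t\le j}b_t(1+C\psi_t)+8\sum_{t\le j}M^2\eta_t^4X_{t-1}.$$

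Since $8\sum_tM^2\eta_t^4\le\frac12$, induction gives $X_j\le4X_0+C\sigma^2s_j$. Substitute this in the last sum and use $\eta_t^2s_{t-1}\le b_t$. Together with (15), this yields

$$s_T^2Z_T\le4s_0^2Z_0+\sigma^2\sum_{t\le T}b_t\Big(1+\frac{C\kappa^2}{(\tau+t)^2}+\frac{CM_{\rm sym}}{\tau+t}\Big).$$

For (a), use $s_T\ge B\ge bT^3/3$. The query count is $\sum_{t=0}^T\lceil b_t\rceil\le B+b+T+1$. For (b), use $s_T\ge T$ and $b_t\le1$, and bound the sums by integrals. ∎

### B.5 Proof of Corollary 2.5

**Step 1. Warm start.** Suppose $Z_0\le\Gamma_0^2$. Theorem 2.4(a) with $T=3\tau$ and $B=C\sigma^2/\Gamma_0^2$ gives $Z_T\le\Gamma_0^2/4$. Start from the origin with $\Gamma_0=R$ and restart repeatedly. For any $\Gamma>0$, we reach mean squared error $\Gamma^2$ in $K_0\lesssim\tau\log(1+R/\Gamma)$ rounds. The values of $B$ grow geometrically, so this takes $K_0+\mathcal O(\sigma^2/\Gamma^2)$ queries.

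**Step 2. Part (a).** Take $\Gamma^2=\varepsilon^2/\delta$. Then run one epoch of type (a) with $T=\lceil3\tau/\sqrt\delta+M_{\rm sym}/\delta\rceil$. Its error is at most $\delta^2\varepsilon^2/8+(1+C\delta)\sigma^2/B$. This is at most $\varepsilon^2$ for a suitable $B=(1+\mathcal O(\delta))N_\varepsilon$. The total query count is $(1+\mathcal O(\delta))N_\varepsilon+K$. Dividing $\delta$ by a numerical constant proves the claim.

**Step 3. Part (b).** Take $\Gamma^2=\sigma^2/\tau$ and then run one epoch of type (b). Its error is at most $\sigma^2(T+W_T)/T^2$, where

$$W_T=C\tau+CM_{\rm sym}\log(1+T/\tau).$$

This is at most $\varepsilon^2$ whenever $T\ge N_\varepsilon+W_T$. Since $M_{\rm sym}\le\tau$, that condition holds for

$$T=\big\lceil N_\varepsilon+C'\tau+C'M_{\rm sym}\log(1+N_\varepsilon/\tau)\big\rceil$$

with a large numerical constant $C'$. Adding the warm-start cost proves the claim. ∎

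## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Clip the coordinates of $x$ to $[0,1]$ and sort them in decreasing order. Let $x^\downarrow$ be the step function whose value on $(j-1,j]$ is the $j$-th sorted coordinate, and which vanishes beyond $n$. Define

$$V_k(x)=\int_{k-1}^kx^\downarrow\Big(\frac t{1-\gamma}\Big)dt,\qquad G(x)=x+\min\{0,\,x-2V(x)\},\qquad Q(x)=\frac{G(x)}\gamma-x,$$

where the minimum is coordinatewise. Clearly $Q(0)=0$.

Clipping is nonexpansive, and so is sorting, by the rearrangement inequality. Jensen's inequality and a change of variables then give

$$\|V(x)-V(x')\|^2\le(1-\gamma)\|x-x'\|^2 .$$

In particular, $Q$ is $4/\gamma$-Lipschitz.

Put $v=x-x'$ and $\nu=V(x)-V(x')$. The function $t\mapsto\min(0,t)$ is nondecreasing and $1$-Lipschitz. So there are $\theta_k\in[0,1]$ such that

$$\langle G(x)-G(x'),v\rangle=\|v\|^2+\sum_k\theta_k(v_k^2-2v_k\nu_k)\ge\|v\|^2-\|\nu\|^2\ge\gamma\|v\|^2 .$$

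Hence $Q$ is monotone.

If $x_k=1$, then $1+Q_k(x)=\gamma^{-1}\min\{1,2-2V_k(x)\}\in[0,1/\gamma]$. If $h$ coordinates of $x$ equal $1$, then $x^\downarrow=1$ on $(0,h]$. Thus $V_k(x)=1$ for $k\le(1-\gamma)h$, which proves (3). ∎

### C.2 Proof of Lemma B.2

**Step 1. Construction.** Set

$$\alpha=\frac\gamma{1-\gamma},\qquad\beta=\frac{1+\vartheta}\alpha,\qquad\ell=\frac{12}{\vartheta\gamma^2},\qquad c_+=1+\frac2\ell,\qquad c_-=1-\frac\beta\ell .$$

Then $1+\beta\le(1+\vartheta)/\gamma$, $c_->\frac12$ and $(1+\beta)(c_+-c_-)\le\vartheta/2$. For $s=0,\dots,n$, let

$$\Psi_s(y)=-\sum_{k\le s}y_k+\beta\max\Big\{\sum_{k>s}v_ky_k:\ 0\le v_k\le1,\ \sum_{k>s}v_k\le\alpha s\Big\},$$

and define

$$f_0(x)=\max_s\Psi_s\big(\min\{x,c_+\mathbf 1\}\big)+\beta\sum_k(x_k-c_+)_+ .$$

This is a maximum of finitely many functions of the form

$$\sum_k\big[g_k\min(x_k,c_+)+\beta(x_k-c_+)_+\big],\qquad g\in[-1,\beta]^n.$$

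Each is convex because $g_k\le\beta$. So $f_0$ is convex, with subgradients in $[-1,\beta]^n$. Since $\Psi_0=0$, we have $f_0\ge0=f_0(0)$.

Let $f(x)=\min_u\{f_0(u)+\frac\ell2\|u-x\|^2\}$ be the Moreau envelope, and put $Q=\nabla f$. The envelope is convex and $\ell$-smooth, and has the same minimizers as $f_0$. So $Q(0)=0$. Moreover, $Q(x)\in\partial f_0(\tilde x)$ for $\tilde x=x-Q(x)/\ell$. Hence $0\le1+Q_k(x)\le(1+\vartheta)/\gamma$.

**Step 2. The vanishing coordinates.** Suppose that $h$ coordinates of $x$ equal $1$, and let $y=\min\{\tilde x,c_+\mathbf 1\}$. Whenever $x_k=1$, we have $c_-\le\tilde x_k<c_+$. We claim that

$$\Psi_{s+1}(y)>\Psi_s(y)\qquad\text{whenever }s+1\le(1-\gamma)h .$$

Take $v$ optimal for $\Psi_s(y)$. At least $h-s-1\ge\alpha(s+1)$ indices $k>s+1$ have $x_k=1$. They carry total $v$-mass at most $\alpha s-v_{s+1}$. We can therefore drop $v_{s+1}$ and add mass $\alpha+v_{s+1}$ on these indices. The result is feasible for $\Psi_{s+1}$, so

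$$\Psi_{s+1}(y)-\Psi_s(y)\ge-c_+-\beta v_{s+1}c_++\beta(\alpha+v_{s+1})c_-\ge\vartheta c_--(1+\beta)(c_+-c_-)>0 .$$

This proves the claim.

Now let $x_k=1$ and $k\le(1-\gamma)h$. By the claim, every $s$ that maximizes $\Psi_s(y)$ satisfies $s\ge k$. Since $\tilde x_k<c_+$, every function active in the maximum defining $f_0(\tilde x)$ has $k$-th partial derivative $-1$. The set $\partial f_0(\tilde x)$ is the convex hull of their subdifferentials. Hence $Q_k(x)=-1$, which proves (3). ∎
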